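# A Folk Theorem for Pollution Limits in Electricity Markets with Small Transmission Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-shot electricity auction of Brotcorne, Guillot, Jofré and Vera, in which the system operator enforces a pollution limit and charges emissions at its multiplier. We show that this auction need not become competitive as the number of agents grows. Our markets have known demand, a common polluting backstop technology, and cleaner technologies with limited random capacities. Losses are small but not exponentially small, and the network satisfies a nondegeneracy condition. Consider binding limits that require more than the first cleaner technology and stay away from the levels at which a technology is exhausted. With high probability, every carbon price from just above the competitive one to just below the level set by the bid cap occurs in a pure Nash equilibrium with a unique dispatch. Limits that are slack under truthful bidding can support high prices too. The effect needs both the limit and the losses: under a pollution cost with small effective resistances all equilibria are nearly competitive, and under a generic limit without losses all pure equilibria are competitive.

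## 1 Introduction

A regulator can reduce the emissions of a power system by pricing them or by limiting their quantity. With price-taking producers and no uncertainty, the two instruments are equivalent. Producers in electricity markets bid strategically, but one expects the equivalence to return when they are many and the network is strong.

Brotcorne, Guillot, Jofré and Vera [4] proposed a model in which this expectation can be tested. Each agent owns several technologies and submits one price for each. An Independent System Operator (ISO) dispatches them over a network with quadratic losses, subject to a pollution cost or a pollution limit. In two-node experiments, these authors found no multiplicity under the cost, but intervals of equilibrium prices under the limit. This leaves open whether the indeterminacy is a feature of duopoly or of the instrument itself.

Escobar and Jofré [7] showed that losses create local market power, and their model was developed further in [1, 2, 11]. Tang and Jain [17] showed that nodal pricing games can lack equilibria. Manipulation of permit prices by a dominant firm is studied in [5, 10, 12]. The closest work concerns uniform-price auctions. Wilson [18] and Back and Zender [3] showed that bidders who choose whole schedules can sustain collusive prices by making the residual supply steep at the clearing quantity; see also [13]. Our construction uses this idea. It is known to break down for discrete bids [8, 9, 14], because some block is then partly accepted and a rival can capture it with an arbitrarily small price cut. In [4] the blocks are fixed by the capacities, so that argument suggests competitive outcomes in large markets.

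We show that losses defeat the argument. The agents' ordinary local markups create losses, and losses create emissions. These can adjust so that the limit is met exactly with no cleaner block partly accepted.

We work with markets in which every node has an unlimited backstop technology, the same at all nodes, and cleaner technologies that cover only part of its demand. The graph can be any connected graph. Our contributions are as follows. First, we construct equilibria with a prescribed carbon price for open sets of data (Theorem 3.4 and Proposition 3.5). Next, for many agents, random capacities, and small nondegenerate losses, we obtain a *folk theorem* (Theorem 4.2). It covers all limits in ranges of length proportional to the number of agents, provided the limit exhausts the first cleaner technology. For binding limits, the equilibrium prices fill almost the whole interval from the competitive price to the bid cap. Finally, we show that competition is restored by a pollution cost when effective resistances are small (Theorem 5.1), and for generic limits by removing the losses (Theorem 5.2).

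Section 2 gives the model. Section 3 constructs the equilibria and Section 4 proves the folk theorem. Section 5 treats the two competitive benchmarks, and Section 6 concludes.

## 2 Electrical market model

The network is a connected graph with $N\ge2$ nodes and one agent at each node. Node $n$ has demand $d_n$, and $D=\sum_nd_n$. Edge $e$ has resistance $r_e>0$.

Every agent owns technologies $\tau=0,\dots,T$, with unit costs $c_\tau\le\overline\alpha$, pollution factors $z_\tau$ and capacities $\overline q_{n,\tau}$. Agent $n$ bids $\alpha_{n,\tau}\in[c_\tau,\overline\alpha]$. As in [4], the ISO solves

$$
\begin{aligned}
\min_{q,f}\quad&\sum_{n,\tau}(\alpha_{n,\tau}+\Lambda z_\tau)\,q_{n,\tau}\\
\text{s.t.}\quad&d_n+\sum_{e\ni n}\frac{r_e}{2}f_e^2\le\sum_\tau q_{n,\tau}+\sum_{e\ni n}f_e\operatorname{sgn}(n,e)\quad\forall n,\\
&\sum_{n,\tau}z_\tau q_{n,\tau}\le L,\qquad 0\le q_{n,\tau}\le\overline q_{n,\tau}.
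\end{aligned}
$$

Here $\operatorname{sgn}(n,e)$ is $1$ if $e$ is oriented towards $n$, and $-1$ otherwise. The balance constraints have multipliers $\lambda_n$, the *nodal prices*. The limit has multiplier $\zeta$, the *carbon price*. The utility of agent $n$ is

$$\pi_n=\sum_\tau\big(\lambda_n-(\Lambda+\zeta)z_\tau-c_\tau\big)q_{n,\tau}.$$

We take $\Lambda=0$ except in Section 5.1.

A *response* to a bid profile is a solution of the ISO problem together with its multipliers. A *selection* assigns a response to every profile, measurably, and so defines a game. We call a profile a *robust equilibrium* if its response is unique and it is a pure Nash equilibrium for every selection. Such a profile is an equilibrium in both the optimistic and the pessimistic sense.

**Technologies.** Technology $0$ is the *backstop*. It has cost $c_0=c>0$, factor $z_0=1$, and a capacity too large ever to bind. The *cleaner* technologies $\tau\ge1$ satisfy $0\le z_\tau<1$ and $c_\tau\ge cz_\tau$. Their abatement, abatement capacity and unit abatement cost are

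$$a_{n,\tau}=(1-z_\tau)q_{n,\tau},\qquad \overline a_{n,\tau}=(1-z_\tau)\overline q_{n,\tau},\qquad \theta_\tau=\frac{c_\tau-c}{1-z_\tau}\ge-c.$$

We assume $\theta_1<\dots<\theta_T$. Sums involving these quantities run over $\tau\ge1$.

**Network.** Put

$$w_e=\frac1{2r_e},\qquad W_n=\sum_{e\ni n}w_e,\qquad \kappa_n=\frac{d_n}{W_n}.$$

The competitiveness condition of [4] reads $\kappa_n<1$. Let $\boldsymbol\kappa=(\kappa_n)_n$, with largest entry $\kappa$ and smallest entry $\underline\kappa$. Let $K_n=\sum_{\tau\ge1}\overline q_{n,\tau}$. Throughout, we fix $\delta\in(0,1)$ and assume

$$d_n\le1,\qquad \overline q_{n,\tau}\ge\delta,\qquad K_n+\delta\le\underline\kappa W_n. \tag{1}$$

Thus the agents have comparable sizes. Applying (1) at a node with $\kappa_n=\kappa$ gives $\kappa\le\underline\kappa/\delta$. Hence, for all $n$,

$$K_n+\delta\le d_n,\qquad \kappa W_n\le1/\delta. \tag{2}$$

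We use the inner product $\langle x,y\rangle=\sum_nW_nx_ny_n$ and its norm. With $w_{nm}=0$ for nonadjacent nodes, define

$$(\Delta x)_n=\frac1{W_n}\sum_mw_{nm}(x_n-x_m),\qquad \mathcal D(x)=\langle x,\Delta x\rangle=\sum_{e=\{n,m\}}w_e(x_n-x_m)^2.$$

The operator $\Delta$ is self-adjoint with spectrum in $[0,2]$. Table 1 lists the network quantities in our hypotheses. Each is proportional to a common scale factor on the resistances.

| Symbol | Definition | Role |
|---|---|---|
| $\kappa$ | $\max_nd_n/W_n$ | Bounds the local markups |
| $G$ | $\mathcal D(\boldsymbol\kappa)$ | Bounds the losses caused by unequal markups |
| $H$ | $\lVert\Delta\boldsymbol\kappa\rVert^2$ | Measures how far those losses can vary |
| $R$ | Least number with $(x_n-x_m)^2\le R\,\mathcal D(x)$ for all $x,n,m$ | Largest effective resistance for the conductances $w_e$ |

*Table 1: Network quantities.*

A *constant* is a positive number that depends only on the technologies, $\overline\alpha$ and $\delta$. In Section 4 it may also depend on the capacity distribution. It never depends on $N$ or on the graph. The letter $C$ and the notation $O(\cdot)$ refer to such constants.

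For a positive vector $\lambda$, let $t_{nm}=(\lambda_n-\lambda_m)/(\lambda_n+\lambda_m)$ and

$$Q_n(\lambda)=d_n+\sum_mw_{nm}(t_{nm}^2-2t_{nm}),\qquad \ell(\lambda)=\sum_e2w_et_e^2.$$

Then $\sum_nQ_n=D+\ell$, and $Q_n$ is nondecreasing in $\lambda_m$ for $m\ne n$.

The KKT conditions say that a technology runs at capacity if its *net price* $\lambda_n-\zeta z_\tau$ exceeds its bid, and is idle if its net price is below its bid. They also say that the flow $f$ from $m$ to $n$ satisfies $(\lambda_n+\lambda_m)r_ef=\lambda_n-\lambda_m$.

**Proposition 2.1 (ISO responses).** *In every response,*

$$c+\zeta\le\lambda_n\le\alpha_{n,0}+\zeta, \tag{3}$$

*with equality on the right wherever the backstop runs. Node $n$ produces $Q_n(\lambda)$, and*

$$\text{total emissions}=D+\ell(\lambda)-\sum_{n,\tau}a_{n,\tau}, \tag{4}$$

$$\pi_n=(\lambda_n-c-\zeta)\,Q_n(\lambda)+\sum_\tau(\zeta-\theta_\tau)\,a_{n,\tau}. \tag{5}$$

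*Proof.* Let $Z$ be the set of nodes with the lowest price. No power flows into $Z$, so $Z$ produces at least its own demand. By (2), the backstop runs at some node of $Z$. The price there is at least $c+\zeta$, which proves the lower bound.

All prices are therefore positive and all balance constraints bind. The flow from $m$ to $n$ is $2w_{nm}t_{nm}$, which gives the output $Q_n(\lambda)$. The upper bound holds because the backstop is never at capacity; any capacity above $d_n+3W_n$ ensures this. Substituting $q_{n,0}=Q_n-\sum_{\tau\ge1}q_{n,\tau}$ gives (4) and (5). ∎

## 3 Equilibria with a prescribed carbon price

A *pattern* is a vector $j\in\{1,\dots,T\}^N$. It prescribes that agent $n$ runs technologies $1,\dots,j_n$ at capacity and leaves the other cleaner technologies idle. Write

$$A_n=\sum_{\tau\le j_n}\overline a_{n,\tau},\qquad A(j)=\sum_nA_n,\qquad \zeta_0=\max\{0,\max_n\theta_{j_n}\}.$$

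We fix a pattern and a carbon price $\zeta$ satisfying three conditions, in which $\varepsilon$ is a small constant.

- **(P1)** $\zeta_0+\delta\le\zeta\le\overline\alpha-c-\delta$.
- **(P2)** For every $n$, $\ \sum_{\tau\le j_n}(\zeta-\theta_\tau)\overline a_{n,\tau}\ge\delta+\sum_\tau(\zeta_0-\theta_\tau)^+\overline a_{n,\tau}$.
- **(P3)** $S:=\sum_n\sum_{\tau>j_n,\ \theta_\tau\le\zeta}\overline a_{n,\tau}\ge1/\varepsilon$.

Condition (P2) is individual rationality: each agent prefers its share at the price $\zeta$ to selling freely at the price $\zeta_0$. Condition (P3) says that much profitable capacity is left idle.

Let $\gamma=c+\zeta$. Fix a constant $\eta$ with $2\eta\le\delta$ and $2\eta\le\theta_{\tau+1}-\theta_\tau$ for all $\tau<T$. A vector $u$ is *admissible* if

$$u_n=\frac{c+s_n}{\gamma}\quad\text{with}\quad \theta_{j_n}+\frac\eta2\le s_n\le\theta_{j_n}+2\eta.$$

Admissible vectors lie in $[u_0,1]^N$, where $u_0=\eta/(2\overline\alpha)$. The number $s_n$ is a subgradient of agent $n$'s abatement cost at $A_n$. We consider the auxiliary payoffs

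$$\Phi_n(\lambda)=(\lambda_n-\gamma)Q_n(\lambda)+\gamma(1-u_n)\,\ell(\lambda).$$

The second term values each unit of losses at $\zeta-s_n$, the margin on the abatement that it makes necessary.

Let $U=\operatorname{diag}(u)$. The operator $U^{-1}+\Delta$ is self-adjoint with spectrum in $[1,2+1/u_0]$. Hence

$$\|(I+U\Delta)^{-1}\|=\|(U^{-1}+\Delta)^{-1}U^{-1}\|\le1/u_0. \tag{6}$$

Define $y(u)=(I+U\Delta)^{-1}\boldsymbol\kappa$ and $X(u)=\tfrac12\mathcal D(y(u))$. Three propositions now lead to Theorem 3.4.

**Proposition 3.1 (Candidate prices).** *Suppose that $\kappa$ is below a suitable constant. For $u\in[u_0,1]^N$ there is a vector $\lambda=\lambda(u)$, continuous in $u$, such that $\partial\Phi_n/\partial\lambda_n=0$ for all $n$ and*

$$\gamma<\lambda_n\le\frac{\gamma}{1-\kappa},\qquad Q_n(\lambda)\ge K_n+\frac{3\delta}4,\qquad \mathcal D(\lambda)\le CG,\qquad |\ell(\lambda)-X(u)|\le C\kappa G.$$

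*If $H>0$, then $\lambda$ is not a constant vector.*

*Proof.* Write $\lambda_n=\gamma/(1-\nu_n)$, so that $t=t_{nm}=(\nu_n-\nu_m)/(2-\nu_n-\nu_m)$. Since $\partial t/\partial\lambda_n=(1-t^2)/(2\lambda_n)$,

$$\frac{\partial\Phi_n}{\partial\lambda_n}=d_n+\sum_mw_{nm}\Big[t^2-2t-\nu_n(1-t)(1-t^2)+2(1-u_n)(1-\nu_n)t(1-t^2)\Big].$$

With $p_{nm}=w_{nm}/W_n$, this vanishes exactly when

$$\nu_n+\sum_mp_{nm}g_{nm}(\nu_n-\nu_m)=\kappa_n, \tag{7}$$

where

$$g_{nm}=\frac{2-t-\nu_n(1+t-t^2)-2(1-u_n)(1-\nu_n)(1-t^2)}{2-\nu_n-\nu_m}.$$

On the cube $[\underline\kappa,\kappa]^N$ we have $g_{nm}=u_n+O(\kappa)>0$, and the derivatives of $g_{nm}$ are bounded. Equation (7) says that $\nu$ is a fixed point of

$$\Psi_n(\nu)=\frac{\kappa_n+\sum_mp_{nm}g_{nm}\nu_m}{1+\sum_mp_{nm}g_{nm}}.$$

This is a weighted average, so $\Psi$ maps the cube into itself. Its Lipschitz constant in the maximum norm is at most $\frac12+O(\kappa)$, because the derivatives of $g_{nm}$ enter multiplied by $\nu_m-\Psi_n=O(\kappa)$. So there is a unique fixed point, and it is continuous in $u$. This gives the bounds on $\lambda_n$. If $\nu$ is a constant vector, then (7) makes $\boldsymbol\kappa$ constant and $H=0$.

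Now rewrite (7) as $(I+U\Delta)\nu=\boldsymbol\kappa+\rho$, where

$$|\rho_n|\le C\kappa\sum_mp_{nm}|\nu_n-\nu_m|.$$

Using $\kappa^2W_n\le\kappa/\delta$, we get

$$Q_n=d_n-W_n(\Delta\nu)_n+O(\kappa)=W_n\Big(u_n\nu_n+(1-u_n)\sum_mp_{nm}\nu_m\Big)+O(\kappa)\ge\underline\kappa W_n-C\kappa.$$

The bound on $Q_n$ follows from (1).

By Cauchy–Schwarz, $\|\rho\|\le C\kappa\,\mathcal D(\nu)^{1/2}$. By (6), $y=y(u)$ therefore satisfies $\mathcal D(\nu-y)^{1/2}\le C\kappa\,\mathcal D(\nu)^{1/2}$. The triangle inequality gives $\mathcal D(\nu)=(1+O(\kappa))\mathcal D(y)$.

The vector $y$ minimizes $\langle x-\boldsymbol\kappa,U^{-1}(x-\boldsymbol\kappa)\rangle+\mathcal D(x)$ over $x$, so $\mathcal D(y)\le G$. The last two estimates follow from $\mathcal D(\lambda)\le C\mathcal D(\nu)$ and $\ell(\lambda)=\frac12(1+O(\kappa))\mathcal D(\nu)$. ∎

**Proposition 3.2 (Variation of the losses).** *For vectors in $[u_0,1]^N$, the following hold.*

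1. $\sqrt H/3\le\|\Delta y(u)\|\le C\sqrt H$.
2. $\frac{d}{d\sigma}X(e^\sigma u)\le-H/C$.
3. *If $u$ and $u'$ agree outside a set $M$ of nodes, then $|X(u')-X(u)|\le C\sqrt H\,\|\mathbf 1_M\Delta y(u)\|$.*

*Proof.* We have $\Delta\boldsymbol\kappa=(I+\Delta U)\Delta y$. The operator $I+\Delta U$ has norm at most $3$ and is the adjoint of $I+U\Delta$. So item 1 follows from (6).

Differentiating $(I+U\Delta)y=\boldsymbol\kappa$ along $\dot U=U$ gives $\dot y=-(U^{-1}+\Delta)^{-1}\Delta y$. Hence

$$\dot X=\langle\Delta y,\dot y\rangle\le-\frac{\|\Delta y\|^2}{2+1/u_0},$$

which proves item 2.

For item 3, let $y'=y(u')$. Then

$$(I+U'\Delta)(y'-y)=(U-U')\Delta y,\qquad 2\big(X(u')-X(u)\big)=\langle y'-y,\Delta y+\Delta y'\rangle.$$

Apply (6) and item 1. ∎

Given an admissible $u$, let $\lambda=\lambda(u)$ and $\mu_n=\lambda_n-\gamma\in(0,C\kappa]$. Define the bids

$$\alpha_{n,0}=c+\mu_n,\qquad
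\alpha_{n,\tau}=\begin{cases}c_\tau,&1\le\tau\le j_n,\\ \max\{c_\tau,\lambda_n-\zeta z_\tau\},&\tau>j_n.\end{cases} \tag{8}$$

For small $\kappa$, these are at most $\overline\alpha$ by (P1).

**Proposition 3.3 (No profitable deviation).** *For every sufficiently small constant $\varepsilon$ the following holds. Assume (P1)–(P3), $\kappa\le\varepsilon$, $G\le\varepsilon$ and $H>0$. If $u$ is admissible and*

$$L=D+\ell(\lambda(u))-A(j),$$

*then (8) is a robust equilibrium with pattern $j$, nodal prices $\lambda(u)$ and carbon price $\zeta$.*

*Proof.* Since $L\ge D-A(j)$ and $S>0$, Slater's condition holds. So every bid profile has a response.

*The response to (8).* Take the flows given by $\lambda$, follow the pattern, and let the backstop supply the rest of $Q_n(\lambda)$. This rest is positive by Proposition 3.1. Emissions equal $L$ by (4), and the KKT conditions hold with multipliers $(\lambda,\zeta)$.

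Any other solution satisfies the KKT conditions with these same multipliers. It therefore has the same flows and nodal outputs, emits exactly $L$, and runs the technologies $1\le\tau\le j_n$ at capacity. By (4), the other cleaner technologies are idle. So the solution is unique.

Any other multipliers satisfy $\lambda_n'=c+\mu_n+\zeta'$ and give the same ratios $t_{nm}$. Some $t_{nm}$ is nonzero, so $\zeta'=\zeta$.

Now let agent $n$ change its bids arbitrarily, and mark any response with primes. We show that $\pi_n'\le\pi_n$. Put $\gamma'=c+\zeta'$ and $x=\lambda_n'-\gamma'$, and define

$$b_n=\gamma'+x,\qquad b_k=\gamma'+\mu_k\quad(k\ne n).$$

By (3), $x\ge0$ and $\gamma'\le\lambda_k'\le b_k$ for all $k$. Let $V=\{k:\lambda_k'<b_k\}$. The backstop is idle on $V$. Together with the monotonicity of $Q_k$, this gives

$$Q_k(\lambda')\le K_k\quad(k\in V),\qquad Q_k(\lambda')\le Q_k(b)\quad(k\notin V). \tag{9}$$

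*Step 1: the losses stay small.* Let $B=\max_{k\ne n}b_k$. If $\lambda_n'>B$, put $t=(\lambda_n'-B)/(\lambda_n'+B)$. Then $0\le Q_n(\lambda')\le d_n-W_nt$, so $t\le\kappa$. In all cases, every coordinate of $\lambda'$ and $b$ lies in $[\gamma',(1+C\kappa)\gamma']$. In particular $x\le C\kappa\gamma'$.

On this box $|t_e|\le C\kappa\le\frac12$. In the variables $v_k=\log\lambda_k$ we have $t_{km}=\tanh\frac{v_k-v_m}2$. The function $\tanh^2$ is convex where $\tanh^2\le\frac13$, so $\ell$ is convex in $v$ on the box. Moreover,

$$\frac{\partial\ell}{\partial v_k}=\sum_m2w_{km}(t_{km}-t_{km}^3)\ge\sum_mw_{km}(2t_{km}-t_{km}^2)=d_k-Q_k.$$

At $\lambda'$, this is at least $\delta$ for $k\in V$, by (2) and (9). Passing from $\lambda'$ to $b$ only raises coordinates in $V$. Convexity thus gives $\ell(\lambda')\le\ell(b)$.

The edges not incident to $n$ contribute at most $C\mathcal D(\mu)\le CG$ to $\ell(b)$. The edges incident to $n$ contribute at most $C\kappa^2W_n\le C\kappa$. Hence

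$$\ell(\lambda')\le\ell(b)\le C(G+\kappa). \tag{10}$$

*Step 2: the carbon price cannot rise.* Suppose that $\zeta'>\zeta$. We first bound $|V|$.

Let $b_k^\circ=\gamma'+\mu_k$ for all $k$, including $n$. Then $t_e(b^\circ)=(\gamma/\gamma')t_e(\lambda)+O(\kappa^2)$. So

$$Q_k(b^\circ)=\Big(1-\frac\gamma{\gamma'}\Big)d_k+\frac\gamma{\gamma'}Q_k(\lambda)+O(\kappa)\ge K_k+\frac\delta2.$$

The vectors $b$ and $b^\circ$ differ only at $n$, so $\sum_k|Q_k(b)-Q_k(b^\circ)|\le C\kappa W_n\le C$. On the other hand, (9) and $\sum_kQ_k=D+\ell$ give

$$\sum_{k\in V}Q_k(b)\le\sum_{k\in V}K_k+\ell(b).$$

Comparing these estimates yields $|V|\le C$.

Each rival $k\notin V$ faces the net prices

$$b_k-\zeta'z_\tau=\lambda_k-\zeta z_\tau+(\zeta'-\zeta)(1-z_\tau).$$

These exceed its bids on all cleaner technologies with $\theta_\tau\le\zeta$, so it runs them at capacity. No node has abatement capacity above $1$. Total abatement is therefore at least $A(j)+S-|V|-1$.

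By (4) and (10), emissions are at most $L-S+C$. By (P3) this is less than $L$, which contradicts $\zeta'>0$. Hence $\zeta'\le\zeta$, and so $x\le C\kappa$.

*Step 3: the case $\zeta'\le\zeta_0$.* We have $Q_n(\lambda')\le d_n+C\kappa W_n\le C$. By (5) and (P2),

$$\pi_n'\le C\kappa+\sum_\tau(\zeta_0-\theta_\tau)^+\overline a_{n,\tau}<\pi_n.$$

*Step 4: the case $\zeta_0<\zeta'\le\zeta$.* The limit binds. By (3), each rival $k$ still runs technologies $1,\dots,j_k$ at capacity. Let $a_n'=\sum_\tau a'_{n,\tau}$. Then (4) and (10) give

$$a_n'-A_n\le\ell(b)-\ell(\lambda).$$

Let $s=\min\{s_n,\zeta'\}$. We have $\theta_\tau\le s$ for $\tau\le j_n$, and $\theta_\tau\ge s$ for $\tau>j_n$. Therefore

$$
\begin{aligned}
\sum_\tau(\zeta'-\theta_\tau)a'_{n,\tau}
&\le(\zeta'-s)a_n'+\sum_{\tau\le j_n}(s-\theta_\tau)\overline a_{n,\tau}\\
&=(\zeta'-s_n)^+(a_n'-A_n)+\sum_{\tau\le j_n}(\zeta'-\theta_\tau)\overline a_{n,\tau}.
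\end{aligned}
$$

Write $b(x,\xi)$ for the vector $b$ with $\zeta'$ replaced by $\xi$. By (5) and (9), $\pi_n'\le F(x,\zeta')$, where

$$F(x,\xi)=x\,Q_n(b(x,\xi))+(\xi-s_n)^+\big[\ell(b(x,\xi))-\ell(\lambda)\big]+\sum_{\tau\le j_n}(\xi-\theta_\tau)\overline a_{n,\tau}.$$

We first vary $\xi\in[\zeta',\zeta]$ with $x$ fixed. Since $|\partial t_e/\partial\xi|\le|t_e|/c$, we have $|\partial_\xi Q_n|\le C\kappa W_n\le C$ and $|\partial_\xi\ell|\le2\ell/c$. The bound on $\ell(b)$ in (10) holds for all these $\xi$, and $\ell(\lambda)\le CG$. So, except at $\xi=s_n$,

$$\partial_\xi F\ge A_n-C(G+\kappa)\ge(1-z_1)\delta-C(G+\kappa)>0.$$

Thus $F(x,\zeta')\le F(x,\zeta)$.

Finally, $\zeta-s_n=\gamma(1-u_n)$. So $F(x,\zeta)$ equals $\Phi_n(\gamma+x,\lambda_{-n})$ plus a term independent of $x$. For $0\le x\le C\kappa$,

$$\partial_x^2F=2\partial_xQ_n+x\,\partial_x^2Q_n+\gamma(1-u_n)\partial_x^2\ell=\frac{W_n}\gamma\big(-2+(1-u_n)+O(\kappa)\big)<0.$$

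The first derivative vanishes at $x=\mu_n$ by Proposition 3.1. Hence $\pi_n'\le F(\mu_n,\zeta)=\pi_n$. ∎

To state the resulting theorem, put

$$u^j_n=\frac{c+\theta_{j_n}+\eta}{\gamma},\qquad L(j)=D+X(u^j)-A(j).$$

**Theorem 3.4 (Supporting a pattern).** *There are constants $\beta$ and $\varepsilon$ with the following property. Assume (1), (P1)–(P3), $H>0$ and*

$$\kappa\le\varepsilon,\qquad G\le\varepsilon,\qquad \kappa G\le\varepsilon H. \tag{11}$$

*Then for every limit with $|L-L(j)|\le\beta H$ there is a robust equilibrium with pattern $j$, carbon price $\zeta$ and emissions $L$. Its nodal prices lie in $\big(c+\zeta,\frac{c+\zeta}{1-\kappa}\big]$.*

*Proof.* The vector $e^\sigma u^j$ is admissible for $|\sigma|\le\sigma_0$, where $\sigma_0$ is a constant. By item 2 of Proposition 3.2, there is a constant $\beta$ such that

$$X(e^{\sigma_0}u^j)\le X(u^j)-3\beta H,\qquad X(e^{-\sigma_0}u^j)\ge X(u^j)+3\beta H.$$

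For small $\varepsilon$, the error $C\kappa G$ in Proposition 3.1 is at most $\beta H$. By continuity, $\ell(\lambda(e^\sigma u^j))$ takes every value within $2\beta H$ of $X(u^j)$. Choose $\sigma$ so that it equals $L-D+A(j)$, and apply Proposition 3.3. ∎

These equilibria do not depend on the technologies being exactly equal across nodes.

**Proposition 3.5 (Persistence).** *Fix a market, $j$, $\zeta$ and $L$ as in Theorem 3.4. A robust equilibrium with pattern $j$ and carbon price $\zeta$ still exists after any sufficiently small change of the demands, resistances, capacities, limit, costs and pollution factors. The changes may differ between nodes.*

*Proof.* At node $k$, replace $c+\xi$ by $c_{k,0}+\xi z_{k,0}$, and measure abatement relative to the local backstop. Then (4) and (5) remain valid with $D+\ell$ replaced by $\sum_kz_{k,0}Q_k$. Make the same replacement in $\Phi_n$.

The unperturbed first-order system has an invertible Jacobian, since the derivative of $\Psi$ has norm less than $1$. By the implicit function theorem, its curve of solutions for $|\sigma|\le\sigma_0$ persists. The emissions at the two ends of the curve still lie on opposite sides of $L$. This gives a candidate with the required emissions. Its response is unique as before, because an edge whose ratio $t_e$ varied with the carbon price still does so.

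We now check Steps 1–4, writing $o(1)$ for terms that vanish with the perturbation. These terms are uniform in $\zeta'$ because $Q$ depends only on price ratios. In Step 1, each edge term is strongly convex in $v_k-v_m$ and the derivatives on $V$ are at least $\delta$, so the comparison of $\lambda'$ with $b$ persists. The estimates of Steps 2 and 3, and the two derivative bounds of Step 4, hold with strict slack.

The only other change is that the lower bound (3) is weakened by a factor $1-o(1)$. This moves the boundary between Steps 3 and 4 by $o(1)$, which the slack in (P2) absorbs. It also allows $-o(1)\le x<0$ in Step 4. In that case $\pi_n'\le F(0,\zeta)+o(1)<\pi_n$, by strict concavity and $\mu_n>0$. ∎

## 4 A folk theorem for pollution limits

Theorem 3.4 gives a short interval of limits for each pattern. We now show that, for random capacities, these intervals leave no gaps. Fix $\delta\le k_-<k_+$, and let the capacities $\overline q_{n,\tau}$ with $\tau\ge1$ be independent and uniform on $[k_-,k_+]$. They are drawn once and known to all agents.

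We use the following theorem of Lueker [15], in the form given in [6, Theorem 1]. There is a universal $C_0$ with this property. Let $0<\epsilon<1/3$, and take at least $C_0\log(1/\epsilon)$ independent uniform variables on $[-1,1]$. Then, with probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of one of their subset sums.

**Proposition 4.1 (Subset sums).** *Fix a cleaner technology $i$ and $P$ disjoint pairs of nodes $(n,n')$. With probability at least $1-Ce^{-P/C}$, every point of $[-2,2]$ is within $Ce^{-P/C}$ of a subset sum of the differences $\overline a_{n',i}-\overline a_{n,i}$.*

*Proof.* The differences are independent, with triangular density on $[-h,h]$, where $h=(1-z_i)(k_+-k_-)$. This law is a mixture that gives weight $\frac12$ to the uniform law on $[-h/2,h/2]$. Except with exponentially small probability, at least $P/4$ differences come from that component. Split them into $\lceil4/h\rceil$ batches of nearly equal size. Split the target into as many equal parts, and apply Lueker's theorem to each batch. ∎

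Let $\overline A_i=\sum_n\sum_{\tau\le i}\overline a_{n,\tau}$. For $2\le i\le T$, we consider the limits with

$$\overline A_{i-1}+\delta N\le D-L\le\overline A_i-\delta N. \tag{12}$$

Under truthful bidding, such a limit gives the *competitive* carbon price $\theta_i^+$ and nodal price $c+\theta_i^+$. Define

$$\underline\zeta=\begin{cases}\theta_i,&\theta_i\ge0,\\[4pt]
\dfrac{k_+\sum_{\tau\ge i}(c-c_\tau)^+}{k_-\sum_{1\le\tau<i}(1-z_\tau)},&\theta_i<0.\end{cases}$$

**Theorem 4.2 (Folk theorem).** *Fix $2\le i\le T$. There is a constant $\varepsilon$ with the following property. Consider any connected network with $N\ge1/\varepsilon$ nodes, $d_n\le1$ and $Tk_++\delta\le\underline\kappa W_n$ for all $n$, and*

$$\kappa\le\varepsilon,\qquad G\le\varepsilon,\qquad \kappa G\le\varepsilon H,\qquad H\ge e^{-\varepsilon N}.$$

*With probability at least $1-e^{-\varepsilon N}$ over the capacities, the following holds. For every limit $L$ satisfying (12) and every*

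$$\zeta\in[\underline\zeta+\delta,\ \overline\alpha-c-\delta],$$

*there is a robust equilibrium with carbon price $\zeta$, emissions $L$, and all nodal prices in $\big(c+\zeta,\frac{c+\zeta}{1-\kappa}\big]$.*

*Proof.* We apply Theorem 3.4 with $\delta$ replaced by $\delta'=(1-z_1)\delta^2$. Let $\beta$ and $\varepsilon'$ be its constants. We use patterns that take both values $i-1$ and $i$, and no others.

For such patterns $\zeta_0=\theta_i^+$, so (P1) holds. If $\theta_i\ge0$, the left sum in (P2) exceeds the right sum by at least $(\zeta-\theta_i)\overline a_{n,1}\ge\delta'$. If $\theta_i<0$, the excess is at least

$$\zeta k_-\sum_{1\le\tau<i}(1-z_\tau)-k_+\sum_{\tau\ge i}(c-c_\tau)^+\ge\delta'.$$

So (P2) holds. It remains to find such a pattern whose interval contains $L$, and to check (P3).

Let $J$ be a large integer constant. Reserve $J$ disjoint groups of nodes, each consisting of $P=\lfloor\delta N/(4J)\rfloor$ pairs. For small $\varepsilon$, the conclusion of Proposition 4.1 holds for all groups with probability at least $1-e^{-\varepsilon N}$, and with error at most $\beta H/2$. This event does not depend on $L$ or $\zeta$. Assume that it occurs, and fix $L$ and $\zeta$.

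In each reserved pair $(n,n')$, set $j_n=i$ and $j_{n'}=i-1$. Start the other nodes at level $i-1$ and raise them to level $i$ one at a time. Each step changes $A(j)$ by at most $1$, and at most $\delta N/2$ nodes are reserved. By (12), we can stop when $|D-L-A(j)|\le1$. Since $X(u^j)\le G/2$, we then have $|L(j)-L|\le2$.

By item 1 of Proposition 3.2, some group $M$ satisfies

$$\|\mathbf 1_M\Delta y(u^j)\|^2\le CH/J.$$

Exchange the two levels in a suitable subset of the pairs of $M$. By Proposition 4.1, this gives a pattern $j'$ for which $A(j')-A(j)$ is within $\beta H/2$ of $L(j)-L$. By item 3 of Proposition 3.2,

$$|X(u^{j'})-X(u^j)|\le CH/\sqrt J\le\beta H/2,$$

provided $J$ was chosen large enough. Hence $|L(j')-L|\le\beta H$.

Finally, $S\ge\overline A_i-A(j')\ge\delta N-4\ge1/\varepsilon'$ for small $\varepsilon$. So (P3) holds, and Theorem 3.4 applies. ∎

*Remark 1 (Slack limits).* If $\theta_i<0$, truthful bidding without any regulation emits at most $D-\overline A_i\le L-\delta N$. The limit then looks harmless. In the equilibria of Theorem 4.2, agents withhold cheap clean capacity until emissions rise to the limit.

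*Remark 2 (The network conditions).* The condition $G\le\varepsilon$ is the main restriction. It makes the losses of the whole network small compared with the output of one agent. If $\Delta$ has spectral gap $g$, then $H\ge gG$. So the nondegeneracy condition $\kappa G\le\varepsilon H$ holds whenever $\kappa\le\varepsilon g$.

*Example 4.3.* Take a cycle with an even number $N$ of nodes, resistance $r$ on every edge, and demands alternating between $1$ and $\frac12$. Then

$$\kappa=r,\qquad \underline\kappa W_n=\tfrac12,\qquad G=\frac{Nr}8,\qquad H=\frac{Nr}4,\qquad R=\frac{Nr}2.$$

Let $r=N^{-2}$ with $N$ large. Take a backstop of cost $80$ and two zero-emission technologies with capacities uniform on $[0.1,0.11]$. Let $i=2$, and let $\delta$ be small.

If the clean costs are $5$ and $100$, the competitive price is $100$. Equilibrium prices cover the range from $100$ to $\overline\alpha$, up to the margins $\delta$. If the clean costs are $5$ and $10$, the limit is slack under truthful bidding and the competitive price is $80$. Equilibrium prices then cover the range from $157$ to $\overline\alpha$, up to the same margins.

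The resistances need not vanish when the imbalance is local. If one node of the cycle has demand $1$ and all others have demand $\frac12$, then $G=r/4$ and $H=3r/8$. Theorem 4.2 then applies for a fixed small $r$ and all large $N$.

## 5 Competitive benchmarks

We now remove each of the two ingredients in turn. Assumption (1) remains in force, and capacities need not be random.

### 5.1 Pollution cost

Drop the limit and fix a pollution cost $\Lambda\in[0,\overline\alpha]$. Proposition 2.1 holds with $\zeta$ replaced by $\Lambda$. A *coarse correlated equilibrium* is a distribution on bid profiles under which no agent gains in expectation by switching to a fixed bid. This includes all pure and mixed Nash equilibria. The proof below adapts the standard undercutting argument for Bertrand competition; compare [16].

**Theorem 5.1 (Competition under a pollution cost).** *For every selection and every coarse correlated equilibrium, $\lambda_n\ge c+\Lambda$ for all $n$, and*

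$$\frac1N\sum_n\mathbb E\,[\lambda_n-c-\Lambda]\le C\,(R+1/N)^{1/3}.$$

*Proof.* Put $x_n=\lambda_n-c-\Lambda$, which lies in $[0,\overline\alpha-c]$ by (3). Let $\varrho=R+1/N$ and $h=\varrho^{1/3}$. We may assume that $\varrho$ is small and $h\le\overline\alpha-c$, since otherwise the claim is trivial. Let $\Pi_n=\sum_\tau(\Lambda-\theta_\tau)^+\overline a_{n,\tau}$. By (5),

$$\pi_n\le\Pi_n+x_nQ_n.$$

Let agent $n$ deviate by bidding $c+h$ on the backstop and true costs elsewhere. By (3), its cleaner technologies then earn at least $\Pi_n$. So $\pi_n'\ge\Pi_n+hq'_{n,0}$.

We bound $q'_{n,0}$ from below on the event $x_n\ge2h$, where $\lambda_n-\lambda_n'\ge h$. If no rival runs the backstop after the deviation, then $q'_{n,0}\ge D-\sum_kK_k\ge\delta N$.

Otherwise some rival $k$ has $\lambda_k'=\alpha_{k,0}+\Lambda\ge\lambda_k$. The vector $v=\log\lambda-\log\lambda'$ then has $v_k\le0$, so

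$$\mathcal D(v)\ge\frac{v_n^2}R\ge\frac{(\lambda_n-\lambda_n')^2}{CR}.$$

Completing the square on each edge gives

$$\sum_m(\lambda_m-\lambda_m')(Q_m'-Q_m)=\sum_{e=\{l,m\}}w_e(\lambda_l+\lambda_m+\lambda_l'+\lambda_m')(t_e-t_e')^2\ge\frac{\mathcal D(v)}C.$$

The inequality uses that all prices lie in $[c,2\overline\alpha]$. The terms with $m\ne n$ on the left are nonpositive, because supply at fixed bids is nondecreasing in the price. Hence $Q_n'\ge h/(CR)$ and $q'_{n,0}\ge h/(CR)-1$.

In both cases $q'_{n,0}\ge h/(C\varrho)$. The equilibrium condition now yields

$$\frac{h^2}{C\varrho}\,\mathbb P(x_n\ge2h)\le\mathbb E[x_nQ_n].$$

We have $\sum_n\lambda_nQ_n\le\sum_n\lambda_nd_n$ and $\sum_nQ_n\ge D$. So $\sum_nx_nQ_n\le\sum_nx_nd_n\le\overline\alpha N$. Summing over $n$, the average of $\mathbb E[x_n]$ is at most $2h+C\varrho/h^2\le C\varrho^{1/3}$. ∎

In the first family of Example 4.3, $R\to0$. The same markets are therefore asymptotically competitive under a pollution cost, while a pollution limit supports prices up to the bid cap.

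### 5.2 Pollution limit without losses

Now let $r_e=0$ on every edge. There is then a single price $\lambda$. Of (1) and (2) we keep only $K_n+\delta\le d_n\le1$. The following result is the undercutting argument of [8, 9], adapted to two prices.

**Theorem 5.2 (Competition without losses).** *Let $\delta N>1$ and let $L$ satisfy (12). Assume that $D-L$ is not a subset sum of the numbers $\overline a_{n,\tau}$. For every selection, truthful bidding is a Nash equilibrium, and every pure Nash equilibrium has $\zeta=\theta_i^+$ and $\lambda=c+\theta_i^+$.*

*Proof.* For any bids, the backstop runs somewhere. So $\lambda-\zeta=\min_n\alpha_{n,0}$, and total output is $D$. If the limit is slack, then $\zeta=0$. If it binds, total abatement equals $D-L$, so some cleaner technology is partly dispatched and satisfies $\lambda-\zeta z_\tau=\alpha_{n,\tau}$. In both cases the multipliers are unique and uniformly bounded.

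Against truthful rivals, any bid gives $\lambda=c+\zeta$. It also gives $\zeta\le\theta_i^+$, since at a higher carbon price the rivals alone would abate more than $D-L$. By (5), truthful bidding is a best reply.

Now fix any pure equilibrium and an agent $n$. Put

$$p_\tau=\lambda-\zeta z_\tau,\qquad \widetilde\alpha_\tau=\min\{\overline\alpha,\max\{c_\tau,p_\tau\}\}.$$

If $n$ bids $\widetilde\alpha$, the equilibrium response remains a response. Let $\mathcal F_n$ be the set of ISO solutions for these bids. We claim that the equilibrium dispatch maximizes $\sum_\tau(p_\tau-c_\tau)q_{n,\tau}$ over $\mathcal F_n$.

To see this, let $n$ bid $\widetilde\alpha_\tau-h(\widetilde\alpha_\tau-c_\tau)$, and let $h\downarrow0$. The multipliers converge to $(\lambda,\zeta)$ by uniqueness. By optimality for the ISO, every limit point of the dispatch maximizes $\sum_\tau(\widetilde\alpha_\tau-c_\tau)q_{n,\tau}$ over $\mathcal F_n$. By complementary slackness, $\sum_\tau(p_\tau-\widetilde\alpha_\tau)q_{n,\tau}$ is constant on $\mathcal F_n$. So these deviations earn the stated maximum in the limit, which proves the claim.

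Suppose that $\lambda>c+\zeta$, and let $k$ run the backstop. Moving some of that output to an agent $n\ne k$ stays in $\mathcal F_n$ and raises $n$'s profit. This contradicts the claim, so $\lambda=c+\zeta$.

Suppose next that $\zeta>\theta_i^+$. The limit binds, so some agent $k$ has a partly dispatched cleaner technology. By (12) and $\delta N>1$, some agent $n\ne k$ has a technology $1\le\tau\le i$ below capacity. For that technology $c_\tau<p_\tau\le\overline\alpha$. Move a small amount of abatement from $k$ to $n$, and adjust a running backstop to preserve total output. This stays in $\mathcal F_n$ and raises $n$'s profit, again a contradiction.

Finally, (12) forces some technology $\tau\ge i$ to run. Its net price is at least its cost, so $\zeta\ge\theta_i$. Hence $\zeta=\theta_i^+$. ∎

## 6 Conclusions and Future Work

The multiplicity under a pollution limit that was observed in [4] is not confined to small markets. In the class studied here, it survives with arbitrarily many agents of comparable size, and for binding limits it covers almost every price between the competitive level and the bid cap. The equilibria have unique ISO responses and persist under small changes of the data, so no tie-breaking rule removes them. Comparing Theorems 4.2 and 5.2 also shows that a lossless model can badly understate the equilibrium prices of a market with very small losses.

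The results have three limitations. They show that high-price equilibria exist, not that agents will select them. They use exact knowledge of demand. They also require a nearly common backstop, small total losses, and a fully dispatched cleaner technology for every agent, with constants that we have not estimated.

It would be useful to know how much demand uncertainty, or how much dispersion in the backstop's pollution factor, restores a competitive carbon price. Another question is whether letting the ISO adjust the limit after seeing the bids is enough to do so.
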